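# Convex or NP-Hard: Weight Design in Noisy Time-Delay Consensus Networks of Identical SISO Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared $\mathcal H_2$-norm of undirected consensus networks of identical linear agents of arbitrary order. The agents are driven by independent noises and exchange scalar messages with a common time-delay $\tau\ge0$. Let the agent be minimal, have transfer function $N/D$, and be stabilized by some positive coupling gain. We prove that weight design is a convex problem for all graphs, local noise inputs and outputs if and only if $N(s)/N(-s)$ has no pole in the right half-plane. In particular, it is convex for every such agent without minimum-phase zeros. Under this condition, the design is a semidefinite program when $\tau=0$. When $\tau>0$, it is approximated to relative error $\epsilon$ by one with $O(\log(2/\epsilon))$ blocks. For every fixed agent that violates the condition, there are a noise input and a local output for which redistributing a given total weight within link-wise bounds is NP-hard to approximate within some constant factor. Here the network output matrix is part of the input.

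## I. Introduction

*The goal of this paper* is to determine for which agent dynamics the link weights of a noisy time-delay consensus network can be tuned by convex optimization, and what happens for the remaining dynamics.

*Literature Review:* For single integrators without delay, the steady-state variance is convex in the link weights and can be minimized by a semidefinite program (SDP) [2], [3]. The same holds for identical LC oscillators [4]. The variance of single integrators with a uniform delay was studied in [5].

Ghaedsharaf, Siami, Somarakis and Motee [1] gave a closed form for this variance with a general output matrix $C$. Their convexity argument uses Davis's theorem [18], which applies when $C^{\mathsf T}C$ is a multiple of the centering matrix. For design, they replace the variance by a rational function with two poles and numerically fitted coefficients. They name design for higher-order agents with delay as a long-term problem.

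For agents of arbitrary order without delay, Mousavi and Motee [6] expressed the variance through a rational function of the Laplacian eigenvalues and checked its convexity in examples. Gradient-based methods are available for general delay systems [7]. Bounded static feedback design is NP-hard when the plant is part of the input [8]. To our knowledge, no earlier result identifies the agents for which weight design is convex.

We give such a characterization for agents that exchange scalar messages. The starting point is that the two poles in [1] are the leading terms of an exact expansion, with one term for each phase crossover of the agent. Section III derives this expansion for every agent. Section IV shows that, under a condition on the zeros alone, all its terms are matrix convex. Section V proves that the condition is necessary. Section VI turns any failure of matrix convexity into hardness of approximation, with the agent held fixed. Section VII treats examples, including second-order consensus with delay.

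Several classical ideas are used. Quadratic costs of delay systems were evaluated by residues in [13]. At a fixed gain, our expansion in the convex case is an instance of the sampling formula of de Branges and Clark [11], [12]. The point here is that the sampling points can be chosen independently of the gain. Convexity of sets of *stabilizing* gains belongs to the theory of convex directions [9], [10], and our theorem is a counterpart of that theory for performance. The Hankel test in Section V comes from Bendat and Sherman [14], and the use of quadrature to obtain small SDPs follows [15].

## II. Preliminaries and Definitions

### A. Basic Definitions

The open right half-plane is $\mathbb C_+$, and $j=\sqrt{-1}$. For a function $X$ of $s$, we write $X_*(s)=X(-s)$. An undirected graph on $n$ nodes with weights $w_e\ge0$ has Laplacian $L$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. The centering matrix is $M_n=I-\mathbf 1\mathbf 1^{\mathsf T}/n$. The restriction of $L$ to $\mathbf 1^\perp$, written in a fixed orthonormal basis, is $\hat L$.

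### B. Noisy Networks of Identical Agents with Time-Delay

Agent $i$ has state $x_i\in\mathbb R^p$, scalar input $u_i$, scalar message $y_i$ and local performance output $z_i$:

$$\dot x_i=Ax_i+bu_i+F\xi_i,\qquad y_i=c^{\mathsf T}x_i,\qquad z_i=Hx_i+hu_i,$$

$$u_i(t)=\sum_k w_{ik}\big(y_k(t-\tau)-y_i(t-\tau)\big).$$

The $\xi_i$ are independent standard white noises. We call $(A,b,c)$ the *agent* and $(F,H,h)$ the *channel*. A channel is *scalar* if $\xi_i$ and $z_i$ are scalar. Put

$$D(s)=\det(sI-A),\qquad \frac{N(s)}{D(s)}=c^{\mathsf T}(sI-A)^{-1}b,\qquad \chi_\lambda=D+\lambda e^{-\tau s}N .$$

Let $\mathcal S$ be the open set of real $\lambda$ for which $\chi_\lambda$ has no zero with $\operatorname{Re}s\ge0$. A weight vector is *stable* if $\lambda_2,\dots,\lambda_n\in\mathcal S$.

**Assumption II.1.** The triple $(A,b,c)$ is minimal, so $N$ and $D$ are coprime, and $\mathcal S$ contains a positive number.

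This assumption is in force throughout.

### C. Network Performance Measure

Let $C$ be an output matrix with $C\mathbf 1=0$, and let $\hat C$ be its restriction to $\mathbf 1^\perp$. For stable weights, diagonalizing $L$ gives

$$\rho(L):=\lim_{t\to\infty}\mathbb E\|(C\otimes I)z(t)\|^2=\operatorname{Tr}\big[\hat C\,\phi(\hat L)\,\hat C^{\mathsf T}\big],\tag{1}$$

where

$$\phi(\lambda)=\frac1{2\pi}\int_{\mathbb R}\|T_\lambda(j\omega)\|_F^2\,d\omega,\qquad T_\lambda=(H-\lambda e^{-\tau s}hc^{\mathsf T})(sI-A+\lambda e^{-\tau s}bc^{\mathsf T})^{-1}F .$$

### D. Problem Statement

The agent, the delay and the channel are fixed. Given $n$, a rational $C$, rational bounds $0\le\underline w_e\le\overline w_e$ and a rational total $W$, the reweighting problem is

$$\text{minimize }\rho(L)\quad\text{over stable }w\text{ with }\ \underline w_e\le w_e\le\overline w_e,\quad \sum_ew_e=W.\tag{R}$$

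The bounds encode the existing and the candidate links. Consider the condition

$$N(s)/N(-s)\text{ has no pole in }\mathbb C_+ .\tag{Z}$$

It says that each zero of $N$ in the open left half-plane is matched by a zero at the opposite point, of at least the same multiplicity.

**Theorem II.2.** *Fix an agent and a delay $\tau\ge0$ that satisfy Assumption II.1.*

*(a) Suppose (Z) holds. Then for every channel, every $n$ and every $C$, the stable weights form a convex set and $\rho$ is convex on it. If $\tau=0$, problem (R) is an SDP. If $\tau>0$ and $0<\epsilon<1$, its objective is approximated to relative error $\epsilon$ by that of an SDP with $O(\log(2/\epsilon))$ blocks. The implied constant depends only on the agent and the delay.*

*(b) Suppose (Z) fails. Then there are a scalar channel and a constant $\epsilon_0>0$ such that $\rho$ is nonconvex for some $n$ and $C$, and approximating (R) within a factor $1+\epsilon_0$ is NP-hard. This holds even for instances in which all weights within the bounds are stable.*

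Part (a) is proved in Section IV, and part (b) in Sections V and VI.

## III. Crossover Expansion of the Performance

Fix $\lambda_0\in\mathcal S$. Write $\lambda=\lambda_0+\eta$, $\chi=\chi_{\lambda_0}$ and $T=T_{\lambda_0}$. Define

$$N_F=c^{\mathsf T}\operatorname{adj}(sI-A)F,\qquad N_H=H\operatorname{adj}(sI-A)b+hD,$$

$$g=\frac{e^{-\tau s}N}{\chi},\qquad U=\frac{e^{-\tau s}N_HN_F}{\chi^2}.$$

Closing the extra gain $\eta$ around the loop with gain $\lambda_0$ gives

$$1+\eta g=\frac{\chi_\lambda}{\chi},\qquad T_\lambda=\frac{P_\eta}{1+\eta g},\qquad P_\eta:=(1+\eta g)T-\eta U.\tag{2}$$

On the imaginary axis, $g$, $T$ and $U$ are bounded and $O(1/|s|)$. Hence $\phi$ is real analytic on $\mathcal S$. The same loop formula with base gain $0$, together with Cramer's rule, gives

$$\chi_\lambda T_\lambda=K_0+\lambda e^{-\tau s}K_1,\tag{3}$$

where $K_0,K_1$ are polynomial matrices of degree at most $p-1$.

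The central object is the all-pass function

$$\Theta=\frac g{g_*}=\frac N{N_*}\cdot\frac{e^{-2\tau s}\chi_*}{\chi}.\tag{4}$$

**Definition III.1.** A *crossover point* is a solution $\zeta$ of $\Theta(\zeta)=1$. The set of these points is $\mathcal Z$. A crossover point is *regular* if it lies on the imaginary axis, is a simple zero of $1-\Theta$, and satisfies

$$\mu_\zeta:=\lim_{s\to\zeta}\frac{s-\zeta}{1-\Theta(s)}>0 .$$

When $\tau=0$, all functions are rational. We then regard $\infty$ as a point of the imaginary axis, with local coordinate $1/s$ in place of $s-\zeta$, and it may belong to $\mathcal Z$. We write $X\langle\zeta\rangle=X(\zeta)$ for finite $\zeta$, and $X\langle\infty\rangle=\lim_{s\to\infty}sX(s)$.

**Lemma III.2.**

*(a) The function $\Theta$ is nonconstant, has modulus one on the imaginary axis, and satisfies $\Theta_*=1/\Theta$. Its poles in $\mathbb C_+$ are those of $N/N_*$, with the same orders.*

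*(b) The set $\mathcal Z$ is invariant under negation and conjugation. At each $\zeta\in\mathcal Z$ we have $\chi(\zeta)\neq0$ and $g(\zeta)=g(-\zeta)$.*

*(c) If $\Theta_\lambda$ denotes (4) with base gain $\lambda=\lambda_0+\eta\in\mathcal S$, then*

$$\Theta_\lambda=\Theta\,\frac{1+\eta g_*}{1+\eta g},\qquad 1-\Theta_\lambda=\frac{1-\Theta}{1+\eta g}.\tag{5}$$

*In particular, $\mathcal Z$ does not depend on the base gain.*

*(d) Let $\tau>0$. All but finitely many crossover points are regular. They are asymptotically spaced by $\pi/\tau$, and $\mu_\zeta\to1/(2\tau)$. There are right semicircles with radii tending to infinity on which $|1-\Theta|$ is bounded away from zero and $|\Theta|\le1+O(1/|s|)$.*

*Proof.* (a) If $\Theta$ were constant, $g$ would be bounded and analytic in both half-planes. It tends to zero along the axis, so it would vanish identically. On the axis $g_*=\bar g$, so $|\Theta|=1$. At a pole of $N/N_*$ we have $N_*=0$, hence $\chi_*=D_*\ne0$. The statement about poles now follows from (4).

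(b) The symmetries follow from $\Theta_*=1/\Theta$ and from the coefficients being real. Since $\chi$ and $N$ have no common zero, the poles of $g$ are exactly the zeros of $\chi$. If $\zeta\in\mathcal Z$ and $\operatorname{Re}\zeta\ge0$, then $g$ and $g_*=g/\Theta$ are analytic and equal at $\zeta$. Hence $\chi(\pm\zeta)\neq0$.

(c) Changing the base gain replaces $g$ by $g/(1+\eta g)$, which gives (5). The factor $1+\eta g$ has no zeros or poles in the closed right half-plane. The left half-plane is covered by symmetry.

(d) By (4), $\Theta=\pm e^{-2\tau s}+O(1/|s|)$ as $|s|\to\infty$ in $\operatorname{Re}s\ge-1$, with a fixed sign. Surround the zeros of $1\mp e^{-2\tau s}$ by small discs of equal radius. For large $s$ outside the discs, $|1-\Theta|$ is bounded away from zero. By Rouché's theorem, each distant disc contains exactly one crossover point, counted with multiplicity. The symmetry $\zeta\mapsto-\bar\zeta$ puts it on the axis, where $|\Theta|=1$ makes $\mu_\zeta$ real. Cauchy's estimate gives $-\Theta'(\zeta)\to2\tau$. Take the semicircles that pass midway between the discs. ∎

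Let $\theta$ denote the differential $\dfrac{\Theta}{1-\Theta}\,ds$. The following formula does not require (Z).

**Theorem III.3.** *For every channel and every $\lambda=\lambda_0+\eta\in\mathcal S$,*

$$\phi(\lambda)=\sum_{\zeta\in\mathcal Z}\operatorname{Res}_\zeta\frac{\operatorname{Tr}[P_{\eta*}^{\mathsf T}P_\eta]}{1+\eta g}\,\theta .\tag{6}$$

*The series converges absolutely. At a regular point $\zeta$, the number $g(\zeta)$ is real and the term equals $\mu_\zeta\|P_\eta\langle\zeta\rangle\|_F^2/(1+\eta g(\zeta))$.*

*Proof.* Put $R=\operatorname{Tr}[T_{\lambda*}^{\mathsf T}T_\lambda]$ and $\Omega=R\,\Theta_\lambda/(1-\Theta_\lambda)$. By (2) and (5), $\Omega\,ds$ is the differential in (6). Since $R$ is even and $\Theta_{\lambda*}=1/\Theta_\lambda$,

$$\Omega+\Omega_*=-R.\tag{7}$$

By (3) and (4),

$$T_{\lambda*}\Theta_\lambda=\frac N{N_*}\cdot\frac{e^{-2\tau s}K_{0*}+\lambda e^{-\tau s}K_{1*}}{\chi_\lambda}.$$

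So $R\Theta_\lambda=O(|s|^{-2})$ at infinity in the closed right half-plane. Its poles there are cancelled by those of $1-\Theta_\lambda$, by Lemma III.2(a). Thus the only poles of $\Omega\,ds$ in the closed right half-plane are crossover points.

Let $\Gamma_+$ and $\Gamma_-$ be the upward imaginary axis, indented around the crossover points into the right and the left half-plane, respectively. By (7) and the substitution $s\mapsto-s$,

$$\phi(\lambda)=\frac1{2\pi j}\int_{\Gamma_+}R\,ds=-\frac1{2\pi j}\int_{\Gamma_+}\Omega\,ds-\frac1{2\pi j}\int_{\Gamma_-}\Omega\,ds .$$

If $\tau=0$, these are closed contours on the Riemann sphere. If $\tau>0$, truncate and close them with the semicircles of Lemma III.2(d), whose contribution tends to zero. In both cases,

$$\phi(\lambda)=\sum_{\operatorname{Re}\zeta>0}\operatorname{Res}_\zeta\Omega\,ds+\sum_{\operatorname{Re}\zeta\ge0}\operatorname{Res}_\zeta\Omega\,ds .$$

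The differential $R\,ds$ is holomorphic at every crossover point, so (7) shows that the residues at $\zeta$ and $-\zeta$ agree. This proves (6).

At a regular point, $g(\zeta)=g(-\zeta)=\overline{g(\zeta)}$, and the stated value is the residue at a simple pole. The distant terms are $O(|\zeta|^{-2})$, which gives absolute convergence. ∎

## IV. Improving Performance by Adjusting Link Weights

**Theorem IV.1.** *Suppose (Z) holds. Then all crossover points are regular, and $\mathcal S$ is the interval*

$$\mathcal S=\{\lambda_0+\eta:\ 1+\eta g(\zeta)>0\text{ for all }\zeta\in\mathcal Z\}.\tag{8}$$

*On this interval, for every channel,*

$$\phi(\lambda_0+\eta)=\sum_{\zeta\in\mathcal Z}\frac{Q_\zeta(\eta)}{1+\eta g(\zeta)},\qquad Q_\zeta(\eta)=\mu_\zeta\|P_\eta\langle\zeta\rangle\|_F^2 .\tag{9}$$

*For every $n$ and $C$, the stable weights form a convex set on which $\rho$ is convex.*

*Proof.* By (4), $\Theta$ is analytic and bounded in $\mathbb C_+$. It is nonconstant and has modulus one on the axis, so $|\Theta|<1$ in $\mathbb C_+$. Hence all crossover points lie on the axis. Near such a point, $1-\Theta\sim a(s-\zeta)^r$ has positive real part on a right half-disc. This forces $r=1$ and $a>0$. So all crossover points are regular, and (9) follows from Theorem III.3.

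The same argument applies to $\Theta_\lambda$ for each $\lambda\in\mathcal S$. By (5), it gives $1+\eta g(\zeta)>0$.

Conversely, suppose these inequalities hold at $\eta$. Then they hold at every $\eta'$ between $0$ and $\eta$. An imaginary zero $j\omega$ of $\chi_{\lambda_0+\eta'}$ would give $1+\eta'g(j\omega)=0$. Then $g(j\omega)$ would be real and nonzero, so $j\omega\in\mathcal Z$, a contradiction. The zeros in the closed right half-plane remain in a bounded set as $\eta'$ varies, so their number is constant and equal to zero. This proves (8).

Write $\mathcal S=(\lambda_-,\lambda_+)$. Stability means $\lambda_-I\prec\hat L\prec\lambda_+I$, with infinite bounds omitted, and this is a convex condition.

Since $P_\eta$ is affine in $\eta$, each $Q_\zeta$ is a nonnegative polynomial of degree at most two. So $Q_\zeta=\ell_1^2+\ell_2^2$ with real affine $\ell_1,\ell_2$. Put $E=\hat L-\lambda_0I$. The contribution of $\zeta$ to (1) is

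$$\operatorname{Tr}[B_\zeta Y_\zeta^{-1}B_\zeta^{\mathsf T}],\qquad B_\zeta=\begin{bmatrix}\hat C\ell_1(E)\\ \hat C\ell_2(E)\end{bmatrix},\qquad Y_\zeta=I+g(\zeta)E\succ0 .$$

By the Schur complement, this equals

$$\min\left\{\operatorname{Tr}X_\zeta:\ \begin{bmatrix}X_\zeta&B_\zeta\\B_\zeta^{\mathsf T}&Y_\zeta\end{bmatrix}\succeq0\right\}.\tag{10}$$

Both $B_\zeta$ and $Y_\zeta$ are affine in $w$, so (10) is convex in $w$. ∎

If $\tau=0$, the set $\mathcal Z$ is finite and (10) turns (R) into an SDP, with strict inequalities for stability. If $\tau>0$, the series can be compressed.

**Theorem IV.2.** *Suppose (Z) holds and $\tau>0$. For every channel and $0<\epsilon<1$, there is a positive combination $\tilde\phi$ of $O(\log(2/\epsilon))$ terms of (9) such that $|\tilde\phi-\phi|\le\epsilon\phi$ on all of $\mathcal S$.*

*Proof.* As $\omega\to\infty$, the value $g(j\omega)$ spirals into the origin. It therefore takes both positive and negative real values, and it does so at crossover points. By (8), $\mathcal S$ is bounded. Hence the set $\mathcal Z'$ of points with $|\eta g(\zeta)|\le1/2$ throughout $\mathcal S$ omits only finitely many crossover points. Keep the terms of these finitely many points unchanged.

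The coefficients of the $Q_\zeta$ are summable over $\zeta$. For each $m\ge1$, Theorem A.2 therefore gives at most $3m$ points $\zeta_k\in\mathcal Z'$ and numbers $a_k>0$ with

$$\sum_ka_k\,g(\zeta_k)^iQ_{\zeta_k}=\sum_{\zeta\in\mathcal Z'}g(\zeta)^iQ_\zeta\qquad(0\le i<m),$$

as identities between polynomials. Replace the sum over $\mathcal Z'$ in (9) by $\sum_ka_kQ_{\zeta_k}/(1+\eta g(\zeta_k))$.

Expand each denominator in a geometric series. The first $m$ terms of the two sums agree, and each geometric remainder is at most $2^{1-m}$. The error is thus at most

$$2^{2-m}\sum_{\zeta\in\mathcal Z'}Q_\zeta(\eta)\le6\cdot2^{-m}\phi(\lambda_0+\eta).$$

Take $m=\lceil\log_2(6/\epsilon)\rceil$. ∎

Substituting $\tilde\phi$ in (1) changes $\rho$ by a relative amount at most $\epsilon$, for all $n$, all $C$ and all stable weights. Applying (10) to each term completes the proof of Theorem II.2(a).

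**Remark IV.3.** Any other convex constraints on $w$ may replace those in (R), including the upper budget used in [1]. Control effort can be penalized through $h$.

## V. Necessity of the Condition on the Zeros

Write $\phi(\lambda_0+\eta)=\sum_k\phi_k\eta^k$, and consider the Hankel condition

$$[\phi_{i+k}]_{i,k=1}^r\succeq0\quad\text{for all }r\ge1.\tag{H}$$

The next lemma is classical [14].

**Lemma V.1.** *If (H) holds at $\lambda_0$, there is a positive measure $\nu$ with compact support in $\mathbb R$ such that*

$$\phi(\lambda_0+\eta)=\phi_0+\phi_1\eta+\int\frac{\eta^2}{1+a\eta}\,d\nu(a)\tag{11}$$

*on the component of $\mathcal S$ that contains $\lambda_0$. For every $n$ and $C$, $\rho$ is then convex on the weights for which the spectrum of $\hat L$ lies in that component.*

*Proof.* By Theorem A.1, the numbers $(-1)^k\phi_{k+2}$ are the moments of a positive measure. They grow at most exponentially, so its support is compact. This gives (11) for small $\eta$.

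Since $\phi$ is real analytic on the component, the Cauchy transform of $\nu$ extends continuously, with real values, to the corresponding points $-1/\eta$. By Stieltjes inversion, $\nu$ has no mass there. So (11) holds on the whole component, with positive denominators. Convexity follows as in (10). ∎

**Theorem V.2.** *If (H) holds at $\lambda_0$ for every scalar channel, then (Z) holds.*

*Proof.* We show that every crossover point is regular, and then deduce (Z).

*Step 1: available channels.* For a scalar channel, $U=e^{-\tau s}V/\chi^2$ with $V=N_HN_F$. By controllability, $N_H$ can be any real polynomial of degree at most $p$. By observability, $N_F$ can be any real polynomial of degree at most $p-1$. Every real polynomial of degree at most $2p-1$ is such a product, because the two factors have room for $p-1$ quadratic factors and one linear factor.

Let $\mathcal P$ be the space of complex polynomials of degree at most $2p-1$. For $V_k\in\mathcal P$, put $U_k=e^{-\tau s}V_k/\chi^2$. Define the order of $V$ at $\infty$ to be $2p-1-\deg V$. Then, at every $\zeta\in\mathcal Z$, the differential $U_1U_{2*}\,ds$ vanishes to order exactly $\operatorname{ord}_\zeta V_1+\operatorname{ord}_{-\zeta}V_2$.

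*Step 2: isolating one value of $g$.* Since $(g_*-g)\theta=g\,ds$, we may replace $g_*$ by $g$ inside the residues in (6). Expanding $P_{\eta*}P_\eta$ then gives

$$\phi(\lambda_0+\eta)=\phi_0+\phi_1\eta+\eta^2\sum_{\zeta\in\mathcal Z}\operatorname{Res}_\zeta\frac{UU_*\,\theta}{1+\eta g}.$$

Compare this with (11) and put $\gamma=-1/\eta$. We obtain

$$\sum_{\zeta\in\mathcal Z}\operatorname{Res}_\zeta\frac{UU_*\,\theta}{\gamma-g}=\int\frac{d\nu(a)}{\gamma-a}.\tag{12}$$

All but finitely many terms on the left have the form $\mu_\zeta|U(\zeta)|^2/(\gamma-g(\zeta))$, with real $g(\zeta)$ and summable numerators. By analytic continuation, (12) holds for all nonreal $\gamma\notin g(\mathcal Z)$.

Fix $\gamma_0\in g(\mathcal Z)$ and let $\Sigma=\{\zeta\in\mathcal Z:g(\zeta)=\gamma_0\}$. This set is invariant under negation. It is finite, because distant values $g(\zeta)$ are nonzero and tend to zero. Define bilinear forms on $\mathcal P$ by

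$$\beta_i(V_1,V_2)=\sum_{\zeta\in\Sigma}\operatorname{Res}_\zeta\,U_1U_{2*}(g-\gamma_0)^i\,\theta,\qquad i\ge0 .$$

They vanish for large $i$. They are symmetric, since the substitution $s\mapsto-s$ changes $\theta$ to $\theta+ds$ and $g$ to $g_*$, and neither change affects a residue.

Multiply (12) by $\gamma-\gamma_0$ and let $\gamma\to\gamma_0$ vertically. By dominated convergence, the right side tends to $\nu(\{\gamma_0\})$, and the terms outside $\Sigma$ tend to zero. The terms in $\Sigma$ give $\sum_i\beta_i(V,V)(\gamma-\gamma_0)^{-i}$. This applies to every real $V\in\mathcal P$. By polarization:

- $\beta_i=0$ for $i\ge1$;
- $\beta_0$ is real and positive semidefinite on real polynomials;
- $\beta_0=0$ if $\gamma_0$ is not real.

*Step 3: a degree count.* For $\zeta\in\Sigma$, let $r_\zeta$ and $l_\zeta$ be the orders of vanishing of $1-\Theta$ and $g-\gamma_0$. Put $m_\zeta=\min(r_\zeta,l_\zeta)$. We claim that

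$$\sum_{\zeta\in\Sigma}m_\zeta\le2p.\tag{13}$$

If $\tau=0$, this holds because $g$ is rational of degree $p$. If $\tau>0$ and $\gamma_0=0$, it holds because $l_\zeta$ is the order of $\zeta$ as a zero of $N$.

In the remaining case, put $\lambda=\lambda_0-1/\gamma_0$. Since $g_*-\gamma_0=(g-\gamma_0)+g_*(1-\Theta)$, both $\chi_\lambda$ and $\chi_{\lambda*}$ vanish at $\zeta$ to order at least $m_\zeta$. So does

$$D_*\chi_\lambda-\lambda e^{-\tau s}N\chi_{\lambda*}=DD_*-\lambda^2NN_* .$$

This is a polynomial of degree exactly $2p$, which proves (13).

*Step 4: regularity.* Let $i\ge0$ be the largest integer for which $(g-\gamma_0)^i/(1-\Theta)$ has a pole in $\Sigma$, and let $\zeta_0$ be any such pole. By maximality, $r_\zeta-il_\zeta\le m_\zeta$ for all $\zeta\in\Sigma$.

By (13), some $V_1\in\mathcal P$ has order exactly $r_{\zeta_0}-il_{\zeta_0}-1$ at $\zeta_0$ and order at least $m_\zeta$ at every other point of $\Sigma$. Indeed, take the product of the required linear factors, and adjust its degree by a power of $s$ if $\zeta_0=\infty$. For this $V_1$, only $\zeta_0$ contributes to $\beta_i(V_1,V_2)$, and

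$$\beta_i(V_1,V_2)\ne0\iff\operatorname{ord}_{-\zeta_0}V_2=0.\tag{14}$$

Thus $\beta_i\neq0$. By Step 2, $i=0$ and $\gamma_0$ is real. Because $i=0$, the point $\zeta_0$ can be any point of $\Sigma$.

Let $\bar V_1$ be the polynomial with conjugated coefficients. The form $\beta_0$ is positive semidefinite and $V_1$ is not in its kernel, so $\beta_0(V_1,\bar V_1)>0$. By (14), $V_1$ has order zero at $-\bar\zeta_0$, which belongs to $\Sigma$. By the construction of $V_1$, this forces $-\bar\zeta_0=\zeta_0$ and $r_{\zeta_0}=1$. Finally,

$$0<\beta_0(V_1,\bar V_1)=\mu_{\zeta_0}|U_1\langle\zeta_0\rangle|^2 .$$

Hence every crossover point is regular.

*Step 5: conclusion.* The function $G=(1+\Theta)/(1-\Theta)$ is analytic in $\mathbb C_+$, and

$$\operatorname{Re}G=\frac{1-|\Theta|^2}{|1-\Theta|^2}.$$

This vanishes on the axis away from $\mathcal Z$. Near $\zeta\in\mathcal Z$, $G$ is the sum of $2\mu_\zeta/(s-\zeta)$ and an analytic function that is imaginary on the axis. So $\liminf\operatorname{Re}G\ge0$ at every point of the axis. If $\tau>0$, we also have $\operatorname{Re}G\ge-O(1/|s|)$ on the semicircles of Lemma III.2(d).

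The minimum principle gives $\operatorname{Re}G\ge0$ in $\mathbb C_+$. At a pole of $\Theta$ we would have $G=-1$, so there is no such pole. By Lemma III.2(a), (Z) holds. ∎

## VI. Hardness of Reweighting

When (H) fails, $\phi$ may still be convex as a scalar function. Attaching a short path to a node exposes a concave direction. Below, $e_1$ is the first coordinate vector.

**Lemma VI.1.** *Suppose the $r\times r$ Hankel matrix in (H) is not positive semidefinite. Let $J$ be the Laplacian of the unweighted path on nodes $1,\dots,r+1$. For every sufficiently small rational $\delta>0$, there is a rational vector $q\perp\mathbf 1$ such that*

$$\psi(\eta):=q^{\mathsf T}\phi(\lambda_0I+\delta J+\eta e_1e_1^{\mathsf T})\,q=\psi_0+\psi_1\eta+\psi_2\eta^2+\cdots$$

*has $\psi_2<0$.*

*Proof.* Choose rational $v_0,\dots,v_{r-1}$ with $\sum_{i,k<r}\phi_{i+k+2}v_iv_k<0$. The vectors $e_1,Je_1,\dots,J^{r-1}e_1,\mathbf 1$ form a triangular basis of $\mathbb R^{r+1}$. So there is a unique $q\perp\mathbf 1$ for which

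$$\kappa_i:=q^{\mathsf T}(\delta J)^ie_1$$

equals $v_i$ for all $i<r$. This vector is rational and $\|q\|=O(\delta^{1-r})$. Since $\|J\|\le4$, we have $\kappa_i=O(\delta^{1-r}(4\delta)^i)$, uniformly for $i\ge r$.

Collecting the terms of second order in $\eta$ gives

$$\psi_2=\sum_{i,k,l\ge0}\phi_{i+k+l+2}\,\kappa_i\kappa_k\;e_1^{\mathsf T}(\delta J)^le_1 .$$

The Taylor coefficients of $\phi$ grow at most exponentially. So the terms with $l\ge1$, $i\ge r$ or $k\ge r$ total $O(\delta)$. The other terms sum to the chosen negative number. ∎

**Theorem VI.2.** *Fix an agent, a delay, a channel and a positive rational $\lambda_0\in\mathcal S$.*

*(a) If (H) fails at $\lambda_0$, then $\rho$ is nonconvex for some $n$ and $C$, and there is $\epsilon_0>0$ such that approximating (R) within $1+\epsilon_0$ is NP-hard.*

*(b) If $\phi''(\lambda_0)<0$, then approximating (R) within $1+n^{-12}$ is NP-hard even when $C=M_n$.*

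*Both statements hold for instances in which all weights within the bounds are stable.*

*Proof.* (a) Fix $\delta$ and $q$ from Lemma VI.1, with $[\lambda_0,\lambda_0+5\delta]\subset\mathcal S$. Take a *core graph* with variable weights $x_e\in[0,1]$ and Laplacian $X$. Attach a copy of the path to each core node, and add a uniform complete graph on all $n$ nodes. For a rational $\epsilon>0$ and a matrix $C_0$, set

$$L=\lambda_0M_n+\delta\,I\otimes J+\epsilon\,X\otimes e_1e_1^{\mathsf T},\qquad C=C_0\otimes q^{\mathsf T}.$$

Then $C\mathbf 1=0$, and the weights are stable if $\epsilon\|X\|\le\delta$. Diagonalizing $X$ gives

$$\rho(L)=\operatorname{Tr}[C_0\,\psi(\epsilon X)\,C_0^{\mathsf T}].\tag{15}$$

For a core with one link and $C_0=I_2$, this is $\psi(0)+\psi(2\epsilon x)$, which is strictly concave near $x=0$. This proves nonconvexity.

For hardness, take a 3-regular graph with $m$ vertices and independence number $\alpha$. Note that $\alpha\ge m/4$. Obtain the core by placing a new node at the midpoint of each edge, so that $\|X\|\le6$. Let $x_{uv}$ be the weight between $u$ and the midpoint of $uv$, and let $d_u=\sum_vx_{uv}$. Let $C_0$ have one row $(e_u-e_v)^{\mathsf T}$ for each original edge. For an integer $1\le k\le m$, impose $\sum_ex_e=3k$. This is an instance of (R) of polynomial size.

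Direct computation gives $\operatorname{Tr}[C_0XC_0^{\mathsf T}]=9k$ and

$$\Phi(x):=\|C_0X\|_F^2=3\sum_ud_u^2+3\sum_ex_e^2-2\sum_{\{u,v\}}x_{uv}x_{vu},$$

where the last sum runs over the original edges. By (15),

$$\rho=3m\psi_0+9k\epsilon\psi_1-|\psi_2|\epsilon^2\Phi(x)+O(\epsilon^3m).\tag{16}$$

Here and below, the implied constants depend only on $\psi$.

For binary $x$,

$$\Delta(x):=36k-\Phi(x)=3\sum_ud_u(3-d_u)+2\sum_{\{u,v\}}x_{uv}x_{vu}\ge0 .$$

Let $S=\{u:d_u=3\}$, let $e(S)$ be the number of edges inside $S$, and let $m'$ count the vertices with $d_u\in\{1,2\}$. Then $\Delta\ge6m'+2e(S)$ and $|S|\ge k-m'$. Deleting one end of each edge inside $S$ leaves an independent set of size at least $k-\Delta/2$. Conversely, an independent set of size $k$ gives a binary $x$ with $\Delta=0$.

Any feasible $x$ can be made binary in polynomial time without decreasing $\Phi$, by pipage rounding [19]. As long as there are fractional coordinates, there are at least two. Shift weight between them until one becomes integral. Since $\Phi$ is convex, one of the two directions does not decrease it.

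Now suppose that (R) can be approximated within $1+\epsilon^3$. Run the algorithm for every $k$, round, and keep the largest independent set. For $k=\alpha$, the optimal value is $O(m)$ and $\Delta=0$ is attainable. By (16), the output therefore satisfies $36k-\Phi(x)\le O(\epsilon m)$. The resulting independent set has size at least $(1-O(\epsilon))\alpha$. For a small fixed $\epsilon$, finding such a set is NP-hard by Theorem A.3. Take $\epsilon_0=\epsilon^3$.

(b) Take a graph with $m$ edges and a target clique size $k$. Replace each vertex $u$ by a star with $d=m+2$ links. For each edge $uv$, identify one leaf of the star of $u$ with one leaf of the star of $v$, using each leaf at most once. Let the result have $n$ nodes, weights $x_e\in[0,1]$ with $\sum_ex_e=kd$, and Laplacian $X$.

Put $L=\lambda_0M_n+\epsilon X$ with $\epsilon=n^{-5}$. Since $\|X\|\le n$, all these weights are stable for large $n$, and

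$$\rho=(n-1)\phi_0+2kd\,\epsilon\phi_1-|\phi_2|\epsilon^2\operatorname{Tr}X^2+O(\epsilon^2/n).$$

A $(1+n^{-12})$-approximation thus maximizes $\operatorname{Tr}X^2$ up to $O(1/n)$. This function is convex and takes integer values at binary points. For large $n$, rounding therefore gives an exact maximizer.

For binary $x$, let $d_u$ count the used links of star $u$, and let $f\le m$ count the shared leaves with both links used. Then

$$\operatorname{Tr}X^2=kd^2+3kd-\sum_ud_u(d-d_u)+2f .$$

If one star is partly used, at least two are, and the subtracted sum is at least $2(d-1)>2m$. So a maximizer uses $k$ whole stars whose vertices span as many edges as possible. This decides whether the graph has a clique of size $k$. ∎

If (Z) fails, choose a positive rational $\lambda_0\in\mathcal S$. Theorem V.2 supplies a scalar channel that violates (H), and Theorem VI.2(a) applies to it. This completes the proof of Theorem II.2(b).

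**Remark VI.3.** Lemma V.1 and Theorem VI.2(a) also give a dichotomy for each fixed channel. On any open interval in $\mathcal S\cap(0,\infty)$, either $\rho$ is convex for all $n$ and $C$, or (R) is NP-hard to approximate within some constant factor.

## VII. Examples

**Example VII.1 (agents that satisfy (Z)).** Condition (Z) holds for every agent without zeros. This includes integrators with any number of actuator lags, and damped masses coupled through their positions. It also holds for $N=s$, as in [4], and for agents whose zeros all lie in the closed right half-plane.

For the single integrator of [1], the crossover points are $0$ and $\pm j\vartheta_k/\tau$, where $\vartheta_k=\pi/2+2\pi k$. Formula (9) becomes

$$\frac{\cos\tau\lambda}{2\lambda(1-\sin\tau\lambda)}=\frac1{2\lambda}+\sum_{k\in\mathbb Z}\frac{\tau}{\vartheta_k(\vartheta_k-\tau\lambda)} .$$

The first term and the term $k=0$ are the two singular terms of the approximation in [1]. Theorem IV.1 shows that the exact variance is convex for every output matrix.

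**Example VII.2 (reflecting one zero).** Let $\tau=0$ and $D=s(s+2)$. Take $z_i=y_i$, and choose $F$ so that $N_F=1$. Then

$$\phi=\tfrac14\Big(\frac1\lambda+\frac1{2-\lambda}\Big)\ \text{ if }N=1-s,\qquad \phi=\tfrac14\Big(\frac1\lambda-\frac1{2+\lambda}\Big)\ \text{ if }N=1+s .$$

The first agent leads to an SDP. For the second, the term $-1/(2+\lambda)$ would be a negative atom of $\nu$ in (11), so (H) fails and (R) is NP-hard.

The second agent also has a channel with $N_F=1$ and $N_H=s$. There $T_\lambda=-(s+\lambda)/\chi_\lambda$ and $\phi=(1+\lambda)/(4+2\lambda)$. This function is strictly concave, so (R) is NP-hard for that channel even with $C=M_n$.

**Example VII.3 (second-order consensus with delay).** Let $\ddot x_i=u_i+\xi_i$, $y_i=x_i+\kappa\dot x_i$ and $z_i=x_i$, with $0<\tau<\kappa$. The differential in (6) is

$$\frac{ds}{2s^2(\sinh\tau s-\kappa s\cosh\tau s)\,\big(\lambda+s^2e^{\tau s}/(1+\kappa s)\big)} .$$

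The function $\tanh(\tau s)/s$ is a positive combination of terms $1/(s^2+a)$ with $a>0$, and it is at most $\tau$ for real $s$. It can therefore equal $\kappa$ only on the imaginary axis. So the nonzero crossover points are $\pm j\omega_k$, where $\omega_k>0$ and $\tan\tau\omega_k=\kappa\omega_k$. Put

$$\sigma_k=\omega_k^2\cos\tau\omega_k,\qquad d_k=\tau(1+\kappa^2\omega_k^2)-\kappa=\frac{2\tau\omega_k-\sin2\tau\omega_k}{2\omega_k\cos^2\tau\omega_k}>0 .$$

Summing the residues, including the one at the triple pole $s=0$, gives

$$\phi(\lambda)=\frac1{2(\kappa-\tau)\lambda^2}+\frac{\tau^2(3\kappa-\tau)}{12(\kappa-\tau)^2\lambda}+\sum_k\frac1{d_k\sigma_k(\sigma_k-\lambda)} .\tag{17}$$

For $\lambda\le0$, $\chi_\lambda$ has a nonnegative real zero. Small positive gains are stable, since the two zeros near the origin have real part asymptotic to $-\lambda(\kappa-\tau)/2$. For $\lambda>0$, zeros cross the axis only at $\lambda=\sigma_k$. They always move to the right, because $\operatorname{Re}(d\lambda/ds)=\lambda d_k/(1+\kappa^2\omega_k^2)>0$ there. Hence $\mathcal S=(0,\sigma)$, where $\sigma$ is the least positive $\sigma_k$.

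Every term of (17) is convex on $\mathcal S$. By Davis's theorem [18], problem (R) is therefore convex for $C=M_n$.

On the other hand, (11) would imply $\phi(j\epsilon)=O(1/\epsilon)$ for the analytic continuation of $\phi$, whereas (17) has a double pole at the origin. So (H) fails, and for general $C$ the problem is NP-hard to approximate within some constant factor. Both conclusions also hold for $\tau=0$, where $\phi=1/(2\kappa\lambda^2)$.

## VIII. Discussion and Conclusion

For identical agents with scalar messages and a common delay, the zeros of the agent decide whether $\mathcal H_2$ weight design on undirected graphs is convex for all channels and output matrices. The poles and the delay affect the answer only through the existence of a stabilizing gain. Right-half-plane zeros, which usually limit feedback performance, preserve convexity. Unmatched minimum-phase zeros destroy it.

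The results have several limits. Condition (Z) is not necessary for convexity with one particular channel or output matrix, as Example VII.3 shows. The channel in Theorem II.2(b) depends on the agent and may involve the control input. The hardness proofs use both the link-wise bounds and the fixed total weight, and the constant $\epsilon_0$ may be small. We do not classify agents that exchange vector messages, and we give no guarantee for the combinatorial selection of links with prescribed weights.

## Appendix

The proofs use the following published results.

**Theorem A.1** (Hamburger; see [16]). *If the matrices $[m_{i+k}]_{i,k=0}^r$ of a real sequence are positive semidefinite for all $r$, then there is a positive measure $\nu$ on $\mathbb R$ with $m_k=\int a^k\,d\nu(a)$ for all $k$.*

**Theorem A.2** (Richter–Tchakaloff; see [16]). *Given a positive measure and $d$ real integrable functions, there is a positive measure with at most $d$ atoms on the same space that gives each function the same integral.*

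**Theorem A.3** (see [17]). *There is $\epsilon_1>0$ such that it is NP-hard to find, in a 3-regular graph, an independent set of at least $1-\epsilon_1$ times the maximum size.*
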